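\documentclass[reqno]{amsart}
\usepackage[left=25mm,right=25mm,top=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{mainthm}{Theorem 1}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mst}{\mathsf{T}}
\newcommand{\dtv}{{\rm d}_{\rm TV}}
\newcommand{\mcc}{\mathcal{C}}

\begin{document}

\title[On the hardness of learning states from the circular and Gaussian ensembles]{On the hardness of learning states from the circular\\ and Gaussian ensembles: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The output statistics of a random quantum state are typically very hard to learn. West recently made this precise, in the statistical query model, for states drawn from the compact symmetric spaces AI, AII and DIII. Here we give a short, self-contained proof of that theorem, with slightly better constants and a wider range of parameters. In all three cases the Born distribution is close to a vector with independent entries, and a single Chernoff bound then supplies every tail estimate. The proof needs no Weingarten calculus, no concentration of measure on groups or spheres, and no special functions.
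\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Measuring a state $\psi\in\mathbb{C}^d$ in the computational basis produces samples from its Born distribution $P_\psi(i)=|\psi_i|^2$. An observer who uses these samples only to estimate expectation values is described by the \textit{statistical query model}~\cite{kearns}, and one may ask how many estimates they need in order to learn $P_\psi$ when $\psi$ is drawn from a known ensemble.

This has been answered for several ensembles. Ref.~\cite{nietner2023average} proved average-case hardness for Haar random unitaries and random brickwork circuits, and Ref.~\cite{shaya} did so for the orthogonal and symplectic groups. West~\cite{west} then treated the symmetric spaces AI and AII, which are Dyson's circular orthogonal and symplectic ensembles~\cite{dyson}, and DIII, which describes the covariance matrices of fermionic Gaussian states. West's proof, the only one we know of, takes the three spaces in turn. It finds the mean of a query by Weingarten calculus. It evaluates the mean distance to the constant distribution exactly, which leads to hypergeometric and incomplete beta functions, and estimates these. Finally, it applies concentration of measure on the parent group. This prompts the question:

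\begin{center}
\textit{Can the hardness of all three ensembles be derived from one elementary estimate?}
\end{center}

\noindent
We show that it can, and so obtain a new proof of the main result of Ref.~\cite{west}:

\begin{mainthm}{\normalfont (Informal).}
For each of AI, AII and DIII, learning even a tiny fraction of the $n$-qubit Born distributions takes a number of statistical queries that is doubly exponential in $n$.
\end{mainthm}

The idea is to replace the Born distribution $P$, once and for all, by a nearby vector $W$ of independent squared Gaussians. The value of a query on $W$ is a sum of independent terms, and so is the distance from $W$ to the learner's output. The accuracy thresholds $1/e$ and $\sqrt{2/(\pi e)}$ of Ref.~\cite{west} then appear as one-line integrals that do not depend on the dimension.

The individual ingredients are familiar. Gaussian vectors are used to compute Haar averages in Refs.~\cite{nietner2023average,shaya,west}; here they also control the fluctuations. The symmetry that we exploit is the one by which Dyson defined his ensembles~\cite{dyson}, and restricting such a symmetry to the stabiliser of a basis vector is a standard step in the construction of matrix models~\cite{killip}. Answering all queries according to a reference distribution is the usual way to prove statistical query lower bounds~\cite{kearns,feldman}, and our version is closest to Eq.~(1.11) of Ref.~\cite{nietner2023unifying}.

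In Section~\ref{sec:prelim} we fix the model, state Theorem~1 formally and prove the Chernoff bound. Section~\ref{sec:proof} contains the proof of the theorem, and Section~\ref{sec:disc} compares it with the original. Appendix~\ref{sec:app}, on which the proof does not depend, records two cautionary examples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge4$ (with $d$ even for AII and DIII) and $m=d-1$. The measurement outcomes are labelled $0,1,\dots,m$. For real functions $P,\varphi$ of the outcome we write $P[\varphi]=\sum_iP(i)\varphi(i)$ and $\|P\|_1=\sum_i|P(i)|$.

\subsection{Statistical query learning}\label{sec:sql}

A \textit{$\tau$-accurate statistical query} to a distribution $P$ is a function $\varphi$ with values in $[-1,1]$. Any number within $\tau$ of $P[\varphi]$ is a valid answer to it. A deterministic, possibly adaptive, algorithm \textit{$\varepsilon$-learns $P$ from $q$ queries} if, whichever valid answers it receives, it makes at most $q$ queries and outputs a probability distribution\footnote{The output must be a probability distribution, here and in Ref.~\cite{west}. The theorem is false if arbitrary functions are allowed; see Appendix~\ref{sec:app}.} $Q$ with $\dtv(P,Q):=\frac12\|P-Q\|_1\le\varepsilon$. It learns a \textit{fraction $\beta$} of an ensemble if this holds for a set of $P$ of probability at least $\beta$. We will prove:

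\begin{mainthm}{\normalfont (Formal).}
Let $\xi_0=1/e$ for AI and AII, and $\xi_0=\sqrt{2/(\pi e)}$ for DIII. Let $\tau>0$ and $\varepsilon\ge0$ satisfy $\xi:=\xi_0-\varepsilon-\tau\ge0$. If an algorithm $\varepsilon$-learns a fraction $\beta$ of the Born distributions of the ensemble from $q$ many $\tau$-accurate statistical queries, then
\begin{equation}\label{eq:main}
q+1\ \ge\ \frac{\beta-\exp[-2(d-1)\xi^2/5]}{2\exp[-(d-1)\tau^2/360]}.
\end{equation}
\end{mainthm}

In this notation, Theorem~1 of Ref.~\cite{west} assumes in addition that $\tau>2/(d-1)$ and $\xi\ge10/d$, and concludes that
\begin{equation}\label{eq:west}
q+1\ \ge\ \frac{\beta-2\exp[-(d-2)(\xi-10/d)^2/96]}{2\exp[-(d-2)(\tau-2/(d-1))^2/384]}.
\end{equation}
This follows from Eq.~\eqref{eq:main}, whose numerator is larger and whose denominator is smaller. The slightly sharper statements for the individual ensembles in Ref.~\cite{west} follow in the same way.

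\subsection{Sampling from the compact symmetric spaces}\label{sec:css}

Let $J$ be the canonical symplectic form, an antisymmetric signed permutation matrix. A uniformly random element of each of our spaces is given by $V=M^\mst U^\mst MU$, where $U$ is Haar random in a group $G$ and
\[
(G,M)=\begin{cases}(\mathbb{U}(d),\,I)&\text{for AI},\\ (\mathbb{U}(d),\,J)&\text{for AII},\\ (\mathbb{O}(d),\,J)&\text{for DIII}.\end{cases}
\]
(Everything below also holds with $\mathbb{SO}(d)$ in place of $\mathbb{O}(d)$.) The state to be learnt is $Ve_0$, where $e_0$ is the zeroth basis vector. The leading factor $M^\mst$ only relabels the outcomes, so we drop it and study
\begin{equation}\label{eq:psi}
P(i)=|\psi_i|^2,\qquad \psi=U^\mst MUe_0.
\end{equation}

We call AI and AII the \textit{complex case} and DIII the \textit{real case}. We use one standard fact about the Haar measure: it sends a fixed unit vector to a uniform point on the complex (respectively real) unit sphere, and such a point is distributed as $g/\|g\|_2$ for a standard Gaussian vector $g$.

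Let $X=|g_1|^2$, normalised so that $\E X=1$. Thus $X$ is exponentially distributed in the complex case, and is the square of a standard normal variable in the real case. With $\theta=1$ and $\theta=2$ respectively,
\begin{equation}\label{eq:mgf}
\E\,e^{\lambda X}=(1-\theta\lambda)^{-1/\theta}\qquad(\lambda<1/\theta).
\end{equation}
The mean of the positive part of $X-1$ is, in the two cases,
\[
\int_1^\infty(x-1)e^{-x}\,{\rm d}x=\frac1e,\qquad
\sqrt{\frac2\pi}\int_1^\infty(z^2-1)e^{-z^2/2}\,{\rm d}z=\sqrt{\frac2\pi}\Big[-ze^{-z^2/2}\Big]_1^\infty=\sqrt{\frac{2}{\pi e}}.
\]
Since $X-1$ has mean zero, it follows that
\begin{equation}\label{eq:xi}
\E|X-1|=2\xi_0.
\end{equation}

\subsection{Concentration of independent sums}\label{sec:com}

Our only tail estimate is the following Chernoff bound. Its proof is the usual symmetrisation argument (see e.g.\ Ref.~\cite{kontorovich} for its use with Lipschitz functions of unbounded variables).

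\begin{lem}\label{lem:chernoff}
Let $X_1,\dots,X_N$ be independent copies of $X$, let $f_1,\dots,f_N:\mathbb{R}\to\mathbb{R}$ be $1$-Lipschitz, and put $F=\frac1N\sum_if_i(X_i)$. For $0\le t\le1$, each of the events $F\ge\E F+t$ and $F\le\E F-t$ has probability at most $e^{-Nt^2/10}$.
\end{lem}

\begin{proof}
Let $X'$ be an independent copy of $X$, let $f$ be $1$-Lipschitz, and put $\lambda=t/5$. By Jensen's inequality, the symmetry of $f(X)-f(X')$, and Eq.~\eqref{eq:mgf},
\[
\E\,e^{\lambda(f(X)-\E f(X))}\le\E\cosh\big(\lambda(f(X)-f(X'))\big)\le\E\cosh\big(\lambda(X-X')\big)=(1-\theta^2\lambda^2)^{-1/\theta}\le e^{5\lambda^2/2}.
\]
The last step uses $\theta\le2$ and $-\log(1-s)\le s/(1-s)\le5s/4$ for $0\le s\le1/5$. By independence and Markov's inequality, $\Pr[F\ge\E F+t]\le e^{N(5\lambda^2/2-\lambda t)}=e^{-Nt^2/10}$. For the other tail, replace each $f_i$ by $-f_i$.
\end{proof}

\section{Proof of Theorem 1}\label{sec:proof}

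Let $X_1,\dots,X_m$ be independent copies of $X$, and define
\[
W=\frac1m\,(0,X_1,\dots,X_m),\qquad \mcc=\E W=\frac1m\,(0,1,\dots,1).
\]
We first show that $P$ is close to $W$, and then carry out the query argument on $W$.

\subsection{Reduction to independent entries}

\begin{lem}\label{lem:couple}
For each of the three ensembles, $P$ and $W$ can be defined on a common probability space so that, for $0<\tau\le1/2$,
\[
\Pr\big[\|P-W\|_1>5\tau/6\big]\le2e^{-m\tau^2/360}.
\]
\end{lem}

\begin{proof}
Let $H$ be Haar random in the subgroup of $G$ that fixes $e_0$, and independent of $U$. Replacing $U$ by $UH$ does not change its distribution, and by Eq.~\eqref{eq:psi} it replaces $\psi$ by $H^\mst\psi$. This keeps $\psi_0$ and sends the remaining $m$ coordinates in an independent, uniformly random direction. Writing $T=|\psi_0|^2$ and $\bar X=\frac1m\sum_iX_i$, with the $X_i$ independent of $T$, we may therefore take
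\[
P(0)=T,\qquad P(i)=\frac{1-T}{\bar X}\,W(i)\quad(1\le i\le m).
\]
As $\sum_iW(i)=\bar X$, this gives
\begin{equation}\label{eq:dist}
\|P-W\|_1=T+|1-T-\bar X|\le2T+|\bar X-1|.
\end{equation}

Next we bound $T$. We have $\psi_0=a^\mst Ma$ with $a=Ue_0$. For AII and DIII the matrix $M$ is antisymmetric, so $T=0$. For AI, write $a=(x+{\rm i}y)/\|x+{\rm i}y\|_2$ with independent standard Gaussian vectors $x,y\in\mathbb{R}^d$, and put $u=\sqrt{\tau/8}$. Then
\[
{\rm Re}\,\psi_0=\frac{\|x\|_2^2-\|y\|_2^2}{\|x\|_2^2+\|y\|_2^2}>u
\quad\Longleftrightarrow\quad
\frac1{2d}\sum_{j=1}^d\Big(\frac{1-u}{2}\,x_j^2-\frac{1+u}{2}\,y_j^2\Big)>0.
\]
The average on the right has mean $-u/2$. By the real case of Lemma~\ref{lem:chernoff} with $N=2d$, the event has probability at most $e^{-du^2/20}=e^{-d\tau/160}$. Since $e^{{\rm i}\pi/4}a$ is distributed as $a$, the four variables $\pm{\rm Re}\,\psi_0$ and $\pm{\rm Im}\,\psi_0$ have the same distribution. If $T>\tau/4=2u^2$, then one of them exceeds $u$. Using $\tau\le1/2$, we find for all three ensembles that
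\[
\Pr[T>\tau/4]\le4e^{-d\tau/160}\le4e^{-m\tau^2/90}.
\]

Lemma~\ref{lem:chernoff} also gives $\Pr[|\bar X-1|>\tau/3]\le2e^{-m\tau^2/90}$. By Eq.~\eqref{eq:dist}, the probability $p$ in the statement is thus at most $6e^{-m\tau^2/90}$. As $p\le1$, we conclude that $p\le p^{1/4}\le2e^{-m\tau^2/360}$.
\end{proof}

\subsection{The query bound}

\begin{proof}[Proof of Theorem 1]
Note that $\tau,\xi\le\xi_0<1/2$. Run the algorithm, answering each query $\varphi$ by $\mcc[\varphi]$. This determines at most $q$ queries $\varphi_j$ and an output distribution $Q$, none of which depends on $P$. (If this run does not output a distribution within $q$ queries, stop it there and set $Q=\mcc$.) With $P$ and $W$ as in Lemma~\ref{lem:couple}, consider the events
\begin{enumerate}
\item[(a)] $\|P-W\|_1>5\tau/6$;
\item[(b)] $|W[\varphi_j]-\mcc[\varphi_j]|>\tau/6$ for some $j$;
\item[(c)] $\|W-Q\|_1\le2\xi_0-2\xi$.
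\end{enumerate}
Suppose that the algorithm $\varepsilon$-learns $P$ and that neither (a) nor (b) occurs. Then $|P[\varphi_j]-\mcc[\varphi_j]|\le\tau$ for every $j$, so our answers were valid for $P$ and $\|P-Q\|_1\le2\varepsilon$. Hence $\|W-Q\|_1\le2\varepsilon+5\tau/6\le2\xi_0-2\xi$, which is (c). So $\beta$ is at most the sum of the probabilities of the three events.

Event (a) has probability at most $2e^{-m\tau^2/360}$ by Lemma~\ref{lem:couple}.

Event (b) has probability at most $2q\,e^{-m\tau^2/360}$, by Lemma~\ref{lem:chernoff} with $f_i(x)=\varphi_j(i)x$ and a union bound.

For event (c), write $\|W-Q\|_1=Q(0)+\frac1m\sum_{i=1}^m|X_i-mQ(i)|$. Each $X_i$ is distributed as $X$, so the triangle inequality and Eq.~\eqref{eq:xi} give
\begin{equation}\label{eq:far}
\E\|W-Q\|_1=\E\bigg[Q(0)+\sum_{i=1}^m\Big|\frac Xm-Q(i)\Big|\bigg]\ge\E\bigg|X-\sum_{i=0}^mQ(i)\bigg|=\E|X-1|=2\xi_0.
\end{equation}
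By Lemma~\ref{lem:chernoff} with $f_i(x)=|x-mQ(i)|$ and $t=2\xi$, event (c) has probability at most $e^{-2m\xi^2/5}$.

Altogether $\beta\le2(q+1)e^{-m\tau^2/360}+e^{-2m\xi^2/5}$, which is Eq.~\eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof explains why the three ensembles behave so similarly. Apart from one amplitude, each of them produces a uniformly random direction in dimension $d-1$. The exceptional amplitude vanishes for AII and DIII and is small for AI. The threshold $\xi_0$ records only whether the other amplitudes are real or complex.

The saving over Ref.~\cite{west} comes from never computing an average over the symmetric space. The three Weingarten calculations are replaced by the identity $\E W=\mcc$. The three exact mean distances, their asymptotic analysis and the exact law of $|a^\mst a|^2$ are replaced by Eq.~\eqref{eq:far} and a crude tail bound. Concentration of measure on the compact groups is replaced by Lemma~\ref{lem:chernoff}. The exact formulas and the finite-depth results of Ref.~\cite{west} are separate from its main theorem, and we do not reprove them.

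Finally, Eq.~\eqref{eq:far} holds for every distribution $Q$, so we can apply it directly to the learner's output. Ref.~\cite{west} instead estimates the distance to the constant distribution alone, and passes to learning through a general lemma attributed to Ref.~\cite{nietner2023average}, which involves a ball of radius $\varepsilon+\tau$. Such a lemma is available with radius $2\varepsilon+\tau$ (Eq.~(1.18) of Ref.~\cite{nietner2023unifying}), at the cost of halving the range of $\varepsilon$. With radius $\varepsilon+\tau$ it fails for some ensembles, as we show in Appendix~\ref{sec:app}. Our argument does not use this step, and confirms Eq.~\eqref{eq:west} over the whole range stated in Ref.~\cite{west}.

\appendix

\section{Further remarks}\label{sec:app}

The two examples below justify side remarks made in the text. Neither is used in the proof of Theorem~1.

\medskip\noindent
\textit{The output must be a distribution.} In the complex case, take the unnormalised function $Q=(\log2)\,\mcc$. Then $\E\|W-Q\|_1=\E|X-\log2|=\log2$. By Lemmas~\ref{lem:chernoff} and~\ref{lem:couple}, $\frac12\|P-Q\|_1$ tends in probability to $\frac12\log2<0.35$ as $d\to\infty$. If such outputs were allowed, a fraction $1-o(1)$ of the ensemble could be $0.35$-learnt with no queries. Since $0.36<1/e$, both Eq.~\eqref{eq:main} and Eq.~\eqref{eq:west} would then fail for $\tau=0.01$ and large $d$.

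\medskip\noindent
\textit{A single ball of radius $\varepsilon+\tau$ does not suffice in general.} Let $R$ be the constant distribution on all $d$ outcomes. As quoted in Lemma~1 of Ref.~\cite{west}, the general lemma asserts for any ensemble that
\[
q+1\ge\frac{\beta-\Pr[\dtv(P,R)\le\varepsilon+\tau]}{\max_\varphi\Pr\big[|P[\varphi]-R[\varphi]|>\tau\big]}.
\]
Let $8$ divide $d$, and split the outcomes into halves $A$ and $B$. Let $P$ spread mass $1/2$ evenly over a uniformly random quarter of $A$, and mass $1/2$ evenly over an independent, uniformly random half of $B$. Then $\dtv(P,R)=5/8$ always. For every query $\varphi$, the variable $P[\varphi]$ is an average of two sample means, with expectation $R[\varphi]$ and variance $O(1/d)$ uniformly in $\varphi$. For $\varepsilon=1/2$, $\tau=1/10$ and $\beta=1$, Chebyshev's inequality and the displayed bound would give $q=\Omega(d)$. However, every such $P$ is at distance exactly $1/2$ from the uniform distribution on $B$, so no queries are needed.

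\end{document}
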